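# Minimax-Optimal Online Deployment and Contextual Routing for Streaming LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM provider can update its router after every query, but it can keep only $M$ of $N$ models live and change that selection only $K$ times. We determine the cost of these limits when quality and price depend on the query through a function class of size $e^d$. Over $T$ queries the minimax regret is
$$\widetilde\Theta\Big(\sqrt{dNT}+\big(dN^2T^2/K\big)^{1/3}\Big)$$
for every $K$ from $2NM$ up to a threshold exponential in $M$. The upper bound allows streaming arrivals, a budget and throughput limits. The lower bound uses none of them. In this range optimal regret takes about $\sqrt{NT/d}$ deployments, although doubly logarithmically many updates suffice for bandits without contexts or without a cap. We also quantify the value of spare capacity: with $s$ extra slots and $\mathrm{poly}(N,\log T)$ deployments, the minimax regret is $\widetilde\Theta(\sqrt{dNTM/s})$.

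## 1 Introduction

Routing among LLMs pays off because different models are good at different queries. A router can only call models that are live, however, and replacing a live model is a slow operation. Li and Li (2026) formalized the resulting problem. Models arrive over time, at most $M$ are deployed in each stage, and queries are routed within the deployed set under a budget and throughput limits.

Their analysis gives each model a single mean quality. They suggest handling query features by placing a contextual estimator in the routing step and leaving deployment as it is. With contexts, though, the value of a model depends on which other models are live. This leaves a basic question open: **how often must a contextual routing system redeploy?**

Known results suggest that it should rarely need to (Table 1). We show otherwise. Contexts and a cap together force a polynomial trade-off between regret and deployments, even when the router is updated freely and the learner chooses when to redeploy.

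Our contributions are the following.

- **Algorithm.** `TrialRoute` has regret and overspend $\widetilde O(\sqrt{dNT}+(dN^2T^2/K)^{1/3})$ for any finite class, any arrival times and an unknown query distribution.
- **Matching lower bound.** No algorithm does better for $2NM\le K\le K^*$, where $K^*=\frac N{16}\lfloor N/(2M)\rfloor^{M-1}$. In particular, improving on $T^{2/3}$ requires a number of deployments exponential in $M$.
- **Equal windows.** With the evenly spaced updates of Li and Li, the minimax rate has exactly one more term, $NT/(MK)$.
- **Spare slots.** A second algorithm, `MixRoute`, uses $s$ extra slots to reach regret $\widetilde O(\sqrt{dNTM/s})$ with few deployments. We prove that the factor $\sqrt{M/s}$ is necessary.

**Table 1.** Learning with limited updates. Corollary 1 gives the ranges for the last two rows.

| Contexts | Live models | Result | Source |
|---|---|---|---|
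| No | $1$ | $\widetilde O(\sqrt{NT})$ with $\Theta(N\log\log T)$ switches | Simchi-Levi and Xu (2019) |
| Yes | $N$ | $\widetilde O(\sqrt{dNT})$ with $O(\log\log T)$ router updates | Simchi-Levi and Xu (2022) |
| No | $M$ | $\widetilde O(\sqrt{MKT}+NT/(MK))$ | Li and Li (2026) |
| Yes | $M$ | $\widetilde\Theta(\sqrt{dNT}+(dN^2T^2/K)^{1/3})$ | This paper |
| Yes | $M+s$ | $\widetilde\Theta(\sqrt{dNTM/s})$ | This paper |

## 2 System Model

**Queries and Models.** Queries $x_1,\dots,x_T$ are i.i.d. from an unknown distribution $P$. There are $N$ models. Their release times are fixed in advance but not announced, and $\mathcal M_t$ is the set released by round $t$.

**Performance and Cost.** Sending $x_t$ to model $m_t$ reveals a reward and a cost $(r_t,c_t)\in[0,1]^2$, with conditional mean $f^\star(x_t,m_t)$. The function $f^\star$ belongs to a known class $\mathcal F$ with $|\mathcal F|\le e^d$.

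**Routers and Throughput.** A *router on $S$* maps each query $x$ to a distribution $\pi(\cdot|x)$ on the model set $S$, subject to the throughput limits $\pi(m|x)\le\alpha_m$. For a function $h(x,m)$ write
$$\langle h\rangle=\mathbb E_{x\sim P}\sum_m h(x,m).$$
The reward and cost of $\pi$ under $f$ are $(R_f(\pi),C_f(\pi))=\langle\pi f\rangle$. We drop the subscript when $f=f^\star$.

**Deployment Schedule.** Before seeing $x_t$, the learner fixes a live set $\mathcal D_t\subseteq\mathcal M_t$ of at most $M+s$ models and a router $\pi_t$ on it. The number of spare slots is $s=0$ unless stated otherwise. The router may change in every round, but the live set must be constant on each of at most $K$ intervals. Under a *free schedule* the learner chooses these intervals adaptively. Under *equal windows* $K$ divides $T$ and each interval has length $T/K$.

**Assumption 1 (Feasibility).** Every $\alpha_m\ge1/M$, so any $M$ models can carry the load. Some router on an $M$-element subset of $\mathcal M_1$ has cost at most the budget $b$.

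**Regret.** Let $V(\mathcal S)$ be the supremum of $R(\pi)$ over routers on $M$-element subsets of $\mathcal S$ with $C(\pi)\le b$. Put $V_t=V(\mathcal M_t)$ and
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T(V_t-r_t),\qquad \mathrm{Overspend}=\mathbb E\sum_{t=1}^T(c_t-b).$$
The benchmark uses $M$ models even when the learner has spare slots.

Throughout, $M\ge2$, $N\ge16M$, $s\le M$, $K\le T$ and $4\log(16T)\le d\le T/N$. Raising $d$ to meet its lower limit costs only a logarithmic factor in the upper bounds. The symbols $\lesssim$ and $O$ hide universal constants, and tildes hide powers of $\log T$.

The next condition is a form of the bounded dual variable assumed by Li and Li. Only `MixRoute` uses it, and it holds with $\Lambda=1$ when there is no budget.

**Assumption 2 (Bounded price of budget).** For a known $\Lambda\ge1$ and all $t$, every router on an $M$-element subset of $\mathcal M_t$ satisfies $R(\pi)\le V_t+\Lambda(C(\pi)-b)_+$.

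## 3 `TrialRoute` and `MixRoute`: Staged Deployment with Contextual Routing

**Estimates.** Let $\mathrm{SE}_t(f)=\sum_{i<t}\|f(x_i,m_i)-(r_i,c_i)\|_2^2$ and
$$\mathcal F_t=\Big\{f\in\mathcal F:\ \mathrm{SE}_i(f)\le\min_{f'\in\mathcal F}\mathrm{SE}_i(f')+32d\ \text{ for all } i\le t\Big\}.$$
Define $\widehat R_{f,t}$ and $\widehat C_{f,t}$ by replacing $P$ with the empirical distribution of $x_1,\dots,x_{t-1}$ (any distribution if $t=1$). Put $\delta_t=2\sqrt{Md/t}$.

**Candidate Routers.** Let $\Theta=\{0,1/T,\dots,1\}$. For $f\in\mathcal F$, an $M$-element set $S$ and $\theta\in\Theta$, let $\pi_{f,S,\theta}$ be a router on $S$ that maximizes, at each query, $(1-\theta)\cdot\text{reward}-\theta\cdot\text{cost}$ under $f$. Let $\Pi(\mathcal S)$ consist of the routers
$$\lambda\pi_{f,S,\theta}+(1-\lambda)\pi_{f,S,\theta'},\qquad f\in\mathcal F,\quad S\subseteq\mathcal S,\quad \lambda,\theta,\theta'\in\Theta.$$

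> **Algorithm 1: `TrialRoute`** (grid spacing $H$, trial length $L$)
>
> 1. Each model joins a queue when released. Under equal windows, it joins at the first grid point at or after its release.
> 2. There are $M$ trial places. Whenever one is free, the head of the queue occupies it for $L$ rounds and then enters the set $\mathcal T$ of *tried* models. Let $Q$ be the set on trial.
> 3. A stage begins at each grid point $1,H+1,2H+1,\dots$ and whenever $Q$ changes. At its first round $\tau$, compute
> $$(f,\pi)\in\arg\max\big\{\widehat R_{f,\tau}(\pi):\ f\in\mathcal F_\tau,\ \pi\in\Pi(\mathcal T),\ \widehat C_{f,\tau}(\pi)\le b+2\delta_\tau\big\}.\tag{1}$$
> 4. *Deployment phase.* Remove $|Q|$ uniformly random models from the $M$-element set of $\pi$, leaving $S'$. Deploy $S'\cup Q$.
> 5. *Routing phase.* Put $\rho(m|x)=(1-|Q|/M)\,\pi(m|x)\mathbf 1\{m\in S'\}$. For the whole stage use a router $\widetilde\pi$ on $S'\cup Q$ with $\widetilde\pi\ge\rho+\mathbf 1_Q/M$.

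The router in step 5 exists by Assumption 1. If (1) is infeasible, the algorithm routes uniformly over any $M$ released models that include $Q$.

**Using Spare Slots.** The second algorithm explores with a mixture $\bar\pi$ of routers on different $M$-element sets. Such a mixture need not fit in any live set. Lemma 3 shows that, for any candidate router $\pi_0$, the diluted mixture $(1-1/\chi)\pi_0+\bar\pi/\chi$ is a convex combination of at most $B$ routers that do fit, where
$$(\chi,B)=\Big(1,\tbinom NM\Big)\ \text{ if } s=0,\qquad(\chi,B)=\big(\lceil2M/s\rceil,\,N^2\big)\ \text{ if } s\ge1.$$
Define the penalized value $U_f=R_f-2\Lambda(C_f-b)_+$, and its empirical version $\widehat U_{f,t}$ likewise.

> **Algorithm 2: `MixRoute`**
>
> Set $\widetilde W(x,m)\equiv d$. An epoch begins at every release time and every power of two, interrupting whatever is running. At its first round $\tau$, choose $\pi^f\in\arg\max_{\Pi(\mathcal M_\tau)}\widehat U_{f,\tau}$ for every $f$. Then run batches with $n=1,2,4,\dots$ as follows.
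>
> 1. Let $\mathcal G$ be the current $\mathcal F_t$, or $\mathcal F$ if that is empty. Let $\pi_0=\pi^f$ for any $f\in\mathcal G$.
> 2. *Design block.* Play $\pi_0$ for $n$ rounds, receiving queries $x'_1,\dots,x'_n$. Starting from the uniform distribution $\lambda_1$ on $\mathcal G$, compute
> $$\bar\pi_i=\sum_f\lambda_i(f)\pi^f,\qquad \psi_i(\pi)=\sum_m\frac{d\,\pi(m|x'_i)}{\widetilde W(x'_i,m)+n\bar\pi_i(m|x'_i)},\qquad\lambda_{i+1}(f)\propto\lambda_i(f)\,2^{\psi_i(\pi^f)}.$$
> Put $\bar\pi=\frac1n\sum_i\bar\pi_i$.
> 3. *Play block.* Decompose $(1-1/\chi)\pi_0+\bar\pi/\chi$ by Lemma 3. Give a router of weight $\lambda$ a run of $\lceil\lambda\chi n\rceil$ rounds, and extend the last run so that the total is $\chi n+B$. Play this schedule after a uniformly random cyclic shift.
> 4. If the batch finishes, add $n\bar\pi$ to $\widetilde W$.

## 4 Theoretical Results

### 4.1 Upper Bounds

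**Theorem 1.** *Under Assumption 1, with a free schedule and $K\ge4N$, suitably tuned `TrialRoute` satisfies*
$$\max\{\mathrm{Regret},\mathrm{Overspend}\}\lesssim\sqrt{dNT\log T}+\Big(\frac{dN^2T^2\log T}{K}\Big)^{1/3}.$$
*Under equal windows the same bound holds for every $K$, with the additional term $NT/(MK)$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the schedule is free. For a universal constant $c_0$, regret and overspend can both be made*

*(a) $\widetilde O(\Lambda\sqrt{dNT})$, if $s=0$ and $K\ge c_0\binom NMN\log^2T$;*

*(b) $\widetilde O(\Lambda\sqrt{dNTM/s})$, if $s\ge1$ and $K\ge c_0N^3\log^2T$.*

**Why existing analyses do not apply.** Batched contextual bandit algorithms randomize over many policies within a batch, which can require all $N$ models to be live. Rarely switching optimistic algorithms play one policy at a time, but their guarantees depend on a linear or eluder dimension that can be exponential in $d$.

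**Proof ideas.** The potential argument of Xu and Zeevi (2020) pays for estimation error with growth in the logarithm of each query–model pair's exposure. A long stage can multiply an exposure by a large factor, which makes that payment inefficient. Trials give every pair exposure $w=L/M$ at total cost $O(Nw)$, and so limit the factor to $1+H/w$. Balancing the two costs produces the cube root.

For Theorem 2, we realize a mixture over time. A base set stays live while the other models pass through the spare slots. Individual deployments may perform badly, but they average exactly to the intended router. Appendix C contains both proofs.

### 4.2 Lower Bounds

Recall that $K^*=\frac N{16}\lfloor N/(2M)\rfloor^{M-1}$.

**Theorem 3.** *In each case below there are $\mathcal F$ and $P$ such that every algorithm, even one that knows $P$, has the stated regret for some $f^\star\in\mathcal F$. All models are released in round 1, all costs are zero, and all $\alpha_m=1$.*

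*(a) If $s=0$ and $K\le K^*$, then*
$$\mathrm{Regret}\gtrsim\sqrt{dNT}+\Big(\frac{dN^2T^2}{K+NM}\Big)^{1/3}.$$
*Under equal windows, $\min\{T,NT/(MK)\}$ may be added to the right side.*

*(b) If $s\ge1$, then*
$$\mathrm{Regret}\gtrsim\sqrt{dNT}+\min\bigg\{\Big(\frac{dN^2T^2}{sK+NM}\Big)^{1/3},\ \sqrt{\frac{dNTM}{s\log T}}\bigg\}.$$

**Proof ideas.** We construct many deployments of equal value, each weak on its own small group of queries. One unknown model may be slightly better than it appears on one of these groups. Testing it there is free if the live set is already weak on that group. Otherwise each test gives up a constant reward. With too few deployments, most tests must be paid for. Appendix D gives the proof.

**Corollary 1.** *Up to logarithmic factors, the minimax value of $\max\{\mathrm{Regret},\mathrm{Overspend}\}$ is as follows. The last two rows use Assumption 2 with $\Lambda=O(1)$.*

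| Schedule | Spare slots | Range | Minimax rate |
|---|---|---|---|
| Free | $0$ | $2NM\le K\le K^*$ | $\sqrt{dNT}+(dN^2T^2/K)^{1/3}$ |
| Equal | $0$ | $N/M\le K\le K^*$ and $T\ge dNM^5$ | $\sqrt{dNT}+(dN^2T^2/K)^{1/3}+NT/(MK)$ |
| Free | $1$ | $K\ge c_0N^3\log^2T$ | $\sqrt{dNT}+\min\{(dN^2T^2/K)^{1/3},\sqrt{dNTM}\}$ |
| Free | $s\ge1$ | $c_0N^3\log^2T\le K\le\sqrt{NT/(dM^3)}$ | $\sqrt{dNTM/s}$ |

*Proof.* Compare Theorems 1–3. In the second row, if $K<NM$ then $dM^3K^2\le NT$, so the cube-root term is at most $NT/(MK)$. In the fourth row, the upper limit on $K$ gives $(dN^2T^2/(sK))^{1/3}\ge\sqrt{dNTM/s}$. ∎

**Discussion.** The condition $K\le K^*$ is automatic when $M\ge\log_2T$. Theorem 2(a) shows that some condition of this exponential form is needed. Within the range, more deployments keep helping until $K\approx\sqrt{NT/d}$, well beyond the $T^{1/3}$ that Li and Li recommend for their setting. Their discovery term $NT/(MK)$ is unavoidable under equal windows and disappears under a free schedule. Finally, `TrialRoute` freezes its router within each stage, so in the first two rows per-query updates gain at most logarithmic factors.

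## 5 Conclusion

With query-dependent routing, the number of deployments limits how fast a system can learn. Its price is $(dN^2T^2/K)^{1/3}$, and spare slots can replace that price with a factor $\sqrt{M/s}$ on the usual regret.

These results are statistical: the algorithms search over $\mathcal F$ and over model subsets, and we report no experiments. Some boundary ranges also remain open. They are free schedules with $K<2NM$, the interval between $K^*$ and the threshold in Theorem 2(a), and a gap of at most $s^{1/3}$ when $K$ exceeds the range in the last row of Corollary 1.

## Appendix A: Related Work

### A.1 LLM Routing

The closest work is Li and Li (2026), from which we take the cap, the stages, the arrivals and both operational constraints. Their $\Omega(T^{2/3})$ construction changes the means in each of about $T^{1/3}$ batches. Read as a stream of models with fixed means, it has $N\asymp T^{1/3}$, so its rate is $\sqrt{NT}$. As they observe, it does not rely on the cap or on staging. Our lower bound is stationary and is caused by those two constraints.

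Taberner-Miller (2026) and Lee and Wong (2026) study budgeted contextual routing in changing environments. Zhou and Huang (2026) study complementary experts, with a new subset drawn in every round. We know of no earlier regret bounds for contextual routing with both a cap and limited redeployment.

### A.2 Multi-armed Bandits

A number of switches at most polylogarithmic in $T$ suffices for finite-armed bandits (Simchi-Levi and Xu, 2019), linear bandits (Abbasi-Yadkori et al., 2011), logit assortments (Dong et al., 2020) and classes of small eluder dimension (Zhao et al., 2023). The $T^{2/3}$ switching bound of Dekel et al. (2014) uses adversarial losses. Contextual bandits with budgets go back to Badanidiyuru et al. (2014).

The nearest precursor of Theorem 3 is due to Agarwal et al. (2014). They show that distributions satisfying their algorithm's variance constraints may need about $\sqrt{NT/d}$ policies in their support. That result concerns one optimization problem, whereas ours bounds the regret of all algorithms.

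Our upper bounds use several existing ideas. Confidence bounds in policy space and the exposure potential come from Xu and Zeevi (2020). Exploring with mixtures over surviving regressors comes from Agarwal et al. (2012). Computing a design by running an online algorithm on unlabeled contexts appears in Zanette et al. (2021). Lemma 3 uses dependent rounding (Srinivasan, 2001) and an attenuation step in the style of contention resolution (Chekuri et al., 2014).

## Appendix B: Summary of Notation

| Symbol | Meaning |
|---|---|
| $W_t(x,m)=\sum_{i<t}\pi_i(m\mid x)$ | Exposure of the pair $(x,m)$ before round $t$ |
| $e_f(x,m)=\lVert f(x,m)-f^\star(x,m)\rVert_\infty$ | Error of $f$, at most $1$ |
| $\mathrm{gap}_t(\pi)=\max\{V_t-R(\pi),\,C(\pi)-b,\,0\}$ | Loss of a router, at most $1$ |
| $\delta_t=2\sqrt{Md/t}$ | Sampling error for queries, at least $2/T$ |

Both $|R_f(\pi)-R(\pi)|$ and $|C_f(\pi)-C(\pi)|$ are at most $\langle\pi e_f\rangle$.

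## Appendix C: Technical Analysis

### C.1 Discretization and Concentration

**Lemma 1.** *If $\mathcal S\supseteq\mathcal M_1$, some $\pi\in\Pi(\mathcal S)$ has $R(\pi)\ge V(\mathcal S)-2/T$ and $C(\pi)\le b+2/T$.*

*Proof.* Let $\pi^*$ be a router on an $M$-element set $S\subseteq\mathcal S$ with $C(\pi^*)\le b$. Put
$$F(\pi,\theta)=(1-\theta)\big(R(\pi)-R(\pi^*)\big)-\theta\big(C(\pi)-C(\pi^*)\big).$$
This function is 2-Lipschitz in $\theta$, and $F(\pi_{f^\star,S,\theta},\theta)\ge0$ for $\theta\in\Theta$. So for each $\theta\in[0,1]$, one of these routers has $F\ge-1/T$. By the minimax theorem, a single mixture of them has $F\ge-1/T$ for all $\theta$, including $0$ and $1$.

The point $(R,C)$ of this mixture lies in the polygon spanned by the routers. Increase $R$ until the point reaches the boundary, where it is a mixture of two routers. Rounding the weight to $\Theta$ costs at most $1/T$. Since $\Pi(\mathcal S)$ is finite, we may take the supremum over $\pi^*$. ∎

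**Lemma 2.** *For any algorithm, with probability at least $1-2e^{-d}$ the following hold for all $t\le T$.*

1. *$f^\star\in\mathcal F_t$, and $\langle W_te_f^2\rangle\le128d$ for all $f\in\mathcal F_t$.*
2. *For all $f\in\mathcal F$ and $\pi\in\Pi([N])$, the estimates $\widehat R_{f,t}(\pi)$ and $\widehat C_{f,t}(\pi)$ are within $\delta_t$ of $R_f(\pi)$ and $C_f(\pi)$.*

*Proof.* Fix $f$. Let $Y_i$ be the squared loss of $f$ in round $i$ minus that of $f^\star$, and let $v_i=\langle\pi_i\|f-f^\star\|_2^2\rangle$. We have $|Y_i|\le2$ and, conditionally on the past, $\mathbb EY_i=v_i$ and $\mathbb EY_i^2\le8v_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $\mathbb Ee^{-Y_i/16}\le e^{-v_i/32}$.

By Ville's inequality and a union bound, with probability at least $1-e^{-d}$,
$$\mathrm{SE}_t(f)-\mathrm{SE}_t(f^\star)\ge\tfrac12\sum_{i<t}v_i-32d\qquad\text{for all }f,t.$$
This gives part 1.

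For part 2, note that $|\Pi([N])|\le e^dN^M(T+1)^3\le e^{2Md}$. For $t\ge2$, Hoeffding's inequality bounds each failure probability by $2e^{-t\delta_t^2}=2e^{-4Md}$. The union bound gives $4Te^{d-2Md}\le e^{-d}$. The case $t=1$ is trivial. ∎

Since $e^{-d}\le(16T)^{-4}$, failure of this event contributes $O(1)$ to the bounds below.

### C.2 Proof of Theorem 1

Put $w=L/M$. Assume $w\ge1$ and, under equal windows, that $L$ is a multiple of $H$. We show that
$$\mathbb E\sum_t\mathrm{gap}_t(\pi_t)\lesssim Nw+\sqrt{dNT(1+H/w)\log T}.\tag{2}$$
The left side bounds both regret and overspend.

**Waiting for trials.** A model waits in the queue only while all $M$ places are occupied, which happens in at most $NL/M$ rounds. It is therefore tried within $NL/M+2L\le\Delta:=\lfloor2Nw\rfloor$ rounds of its release.

Thus the tried set in a round $t>\Delta$ satisfies $\mathcal T_t\supseteq\mathcal M_{t-\Delta}$. Since $V_t$ is nondecreasing and lies in $[0,1]$,
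$$\sum_{t>\Delta}\big(V_t-V(\mathcal T_t)\big)\le\sum_{t>\Delta}(V_t-V_{t-\Delta})\le\Delta.$$
The first $\Delta$ rounds cost at most another $\Delta$.

The tried set is constant within a stage. Call a stage *regular* if $\mathcal T\supseteq\mathcal M_1$. Every round after $\Delta$ is in a regular stage, and regular stages begin after round $L$. It remains to compare these stages with $V(\mathcal T)$.

**Optimism.** Work on the event of Lemma 2. Consider a regular stage with first round $\tau$ and length $n\le H$. The function $f^\star$ and the router from Lemma 1 are feasible in (1). The selected pair $(f,\pi)$ therefore satisfies
$$\max\{V(\mathcal T)-R(\pi),\ C(\pi)-b\}\le3\delta_\tau+\langle\pi e_f\rangle.$$
Put $\xi=1-\langle\rho\rangle$. Both $\pi$ and $\widetilde\pi$ dominate $\rho$, so their rewards differ by at most $\xi$, as do their costs. Also $\langle\pi e_f\rangle\le\langle\rho e_f\rangle+\xi$. Hence
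$$\max\{V(\mathcal T)-R(\widetilde\pi),\ C(\widetilde\pi)-b\}\le2\xi+3\delta_\tau+\langle\rho e_f\rangle.$$
We sum the three terms separately.

**Evictions.** Averaging over the removed models gives $\mathbb E\xi=1-(1-|Q|/M)^2\le2|Q|/M$. The sum of $|Q|$ over all rounds is at most $NL$. The first term therefore contributes $O(Nw)$ in expectation.

**Sampling of queries.** Regular stages within the first $H$ rounds contribute $O(H\sqrt{Md/L})=O(H\sqrt{d/w})$. Every later round $t$ has $\tau\ge t/2$, so later rounds contribute $O(\sqrt{MdT})$. Both amounts are covered by (2).

**Estimation.** The potential $\langle\log(1+W_t/w)\rangle$ is nondecreasing and lies in $[0,N\log(1+T)]$. Let $\phi$ be its increase during the stage, and put $z=n\rho/(w+W_\tau)$. Since $\widetilde\pi\ge\rho$, we have $\phi\ge\langle\log(1+z)\rangle$.

A tried model has $W_\tau\ge w$ at every query, so $\rho^2/W_\tau\le2z/n$ wherever $\rho>0$. Moreover,
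$$z\le(1+z)\log(1+z)\le(1+H/w)\log(1+z).$$
Cauchy–Schwarz and Lemma 2 now give, with $0/0=0$,
$$n\langle\rho e_f\rangle\le n\sqrt{\langle W_\tau e_f^2\rangle\,\langle\rho^2/W_\tau\rangle}\le16\sqrt{dn\phi\,(1+H/w)}.$$
Over all stages, $\sum n\le T$ and $\sum\phi\le N\log(1+T)$. A second application of Cauchy–Schwarz proves (2).

**Tuning.** Let $w_0=(dTH\log T/N)^{1/3}\ge1$.

For a free schedule, take $H=\lceil T/\lfloor K/2\rfloor\rceil$ and $L=\lceil Mw_0\rceil$. There are at most $K/2$ grid points and at most $2N\le K/2$ changes of $Q$.

For equal windows, take $H=T/K$ and $L=H\lceil Mw_0/H\rceil$. Then $Q$ changes only at grid points, and $w_0\le w\le w_0+H/M$.

Substituting in (2) proves both claims. ∎

### C.3 Realizing a Mixture with Spare Slots

We use the following result of Srinivasan (2001). If numbers $p_a\in[0,1]$ sum to an integer $s$, there is a random $s$-element set $A$ with $\Pr(a\in A)=p_a$ and $\Pr(a,a'\in A)\le p_ap_{a'}$ for $a\ne a'$.

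**Lemma 3.** *Let $\pi_0,\pi_1,\pi_2,\dots$ be finitely many routers on $M$-element subsets $S_0,S_1,S_2,\dots$ of the current pool, and let $\bar\pi=\sum_{i\ge1}\lambda_i\pi_i$ be a mixture. With $(\chi,B)$ as in Section 3, the router $(1-1/\chi)\pi_0+\bar\pi/\chi$ is a convex combination of at most $B$ routers, each on at most $M+s$ models of the pool. The weights do not depend on the query.*

*Proof.* If $s=0$, merge the components that share a set $S_i$.

Let $s\ge1$. Put $\nu_a=\sum_{i\ge1:\,a\in S_i}\lambda_i$, so that $\nu_a\le1$ and $\sum_a\nu_a=M$. Below, $a$ ranges over models with $\nu_a>0$. Take the random set $A$ above with $p_a=s\nu_a/M$. By Carathéodory's theorem we may assume that $A$ takes at most $N(N+1)/2+1\le N^2$ values, with all single and pair probabilities unchanged.

Fix a query and omit it from the notation. Define, with $0/0=0$,
$$h_i(m,a)=\frac{(\pi_0(m)-\pi_i(m))_+}{\pi_0(m)}\cdot\frac{(\pi_i(a)-\pi_0(a))_+}{\sum_{a'}(\pi_i(a')-\pi_0(a'))_+}.$$
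Drawing $m\sim\pi_0$ and redirecting it to $a$ with probability $h_i(m,a)$ produces $\pi_i$. The mass entering $a$ is at most $\alpha_a-\pi_0(a)$, and $h_i(m,a)=0$ unless $a\in S_i$. Consequently $h(m,a)=\sum_i\lambda_ih_i(m,a)/\nu_a$ satisfies
$$h(m,a)\le1,\qquad\sum_a\nu_ah(m,a)\le1,\qquad\sum_m\pi_0(m)h(m,a)\le\alpha_a-\pi_0(a).\tag{3}$$

Let $Y_A(m)=\max\{1,\sum_{a\in A}h(m,a)\}$. Negative correlation and (3) give
$$\mathbb E[Y_A(m)\mid a\in A]\le1+\sum_{a'\ne a}p_{a'}h(m,a')\le2.$$
By Jensen's inequality, $\kappa(m,a):=\mathbb E[1/Y_A(m)\mid a\in A]\ge1/2$.

Define $\pi_A$ by drawing $m\sim\pi_0$ and redirecting it to each $a\in A$ with probability
$$\frac{h(m,a)}{Y_A(m)}\cdot\frac{M}{s\chi\,\kappa(m,a)}.$$
The second factor is at most 1, so these probabilities sum to at most 1. By (3) the throughput limits hold. Thus $\pi_A$ is a router on $S_0\cup A$.

Averaged over $A$, the probability of redirecting $m$ to $a$ is $\nu_ah(m,a)/\chi=\sum_i\lambda_ih_i(m,a)/\chi$. Hence $\mathbb E\pi_A=\pi_0+(\bar\pi-\pi_0)/\chi$. ∎

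### C.4 Proof of Theorem 2

**Lemma 4.** *With probability at least $1-1/T$, every completed design block satisfies*
$$\Big\langle\frac{\pi^f}{\widetilde W+n\bar\pi}\Big\rangle\lesssim\frac{1+\phi}{n}\quad\text{for all }f\in\mathcal G,\qquad\text{where }\phi=\Big\langle\log\Big(1+\frac{n\bar\pi}{\widetilde W}\Big)\Big\rangle.$$

*Proof.* Since $\widetilde W\ge d$, the values of $\psi_i$ lie in $[0,1]$. Using $2^z\le1+z$ on $[0,1]$ to bound the normalizing constants of the update gives
$$(\log2)\sum_i\psi_i(\pi^f)\le d+\sum_i\psi_i(\bar\pi_i).$$
Adapted variables $X_i\in[0,1]$ with conditional means $\mu_i$ satisfy $\mathbb Ee^{-X_i}\le e^{-\mu_i/2}$ and $\mathbb Ee^{X_i}\le e^{2\mu_i}$, conditionally on the past. So each of the inequalities $\sum\mu_i\le2\sum X_i+4d$ and $\sum X_i\le2\sum\mu_i+2d$ fails with probability at most $e^{-2d}$.

Apply the first to every $\psi_i(\pi^f)$ and the second to $\psi_i(\bar\pi_i)$, in every batch. The total failure probability is at most $2Te^{-d}\le1/T$. The query $x'_i$ is independent of $\widetilde W$, $\pi^f$ and $\bar\pi_i$, so after dividing by $d$ we obtain
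$$\sum_i\Big\langle\frac{\pi^f}{\widetilde W+n\bar\pi_i}\Big\rangle\lesssim1+\sum_i\Big\langle\frac{\bar\pi_i}{\widetilde W+n\bar\pi_i}\Big\rangle\le1+\frac1n\sum_i\Big\langle\log\Big(1+\frac{n\bar\pi_i}{\widetilde W}\Big)\Big\rangle.$$
Jensen's inequality on each side finishes the proof. ∎

**Number of deployments.** The batch boundaries depend only on the release times. There are $I=O(N\log^2T)$ batches, and each uses at most $B+2$ deployments. The total is at most $K_0:=c_0BN\log^2T\le K$.

If $K_0>\sqrt{dNT}$, Theorem 1 already gives the bound $\widetilde O(\sqrt{dNT})$. So assume $K_0\le\sqrt{dNT}$ and run `MixRoute`.

**Cost of one batch.** Let $\gamma=\max_{f\in\mathcal G}\mathrm{gap}_\tau(\pi^f)$. The routers in a full play block sum to
$$n\bar\pi+(\chi-1)n\pi_0+B\pi'$$
for some router $\pi'$. Because of the random shift, the conditional mean of the router in each round of the block is this sum divided by $\chi n+B$. The conditional expected regret and overspend of a batch, even an interrupted one, are therefore at most
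$$(\chi+1)n\gamma+B.\tag{4}$$
The same identity shows that $\widetilde W\le d+W_t$ at all times.

**Bounding $\gamma$.** Work on the events of Lemmas 2 and 4. Consider a batch that is not the first in its epoch, and let $\phi'$ be the value of $\phi$ in the preceding batch. That batch had parameter $n/2$, and the confidence sets are nested. So for $f,f'\in\mathcal G$,
$$\langle\pi^{f'}e_f\rangle^2\le\langle\pi^{f'}/\widetilde W\rangle\,\langle\pi^{f'}\widetilde We_f^2\rangle\le129d\,\langle\pi^{f'}/\widetilde W\rangle\lesssim\frac{d(1+\phi')}{n}.$$
Let $\varepsilon$ be the largest of the errors $\langle\pi^{f'}e_f\rangle$.

Changing reward and cost by at most $z$ changes the penalized value by at most $3\Lambda z$. We have $f^\star\in\mathcal G$, and each $\pi^f$ maximizes $\widehat U_{f,\tau}$. With Lemma 1 in the last step, this gives
$$U(\pi^f)\ge U_f(\pi^{f^\star})-3\Lambda\varepsilon-6\Lambda\delta_\tau\ge U(\pi^{f^\star})-6\Lambda(\varepsilon+\delta_\tau)\ge V_\tau-6\Lambda\varepsilon-15\Lambda\delta_\tau.$$
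Assumption 2 implies $\mathrm{gap}_\tau(\pi^f)\le V_\tau-U(\pi^f)$. Therefore
$$\gamma\lesssim\Lambda\Big(\delta_\tau+\sqrt{d(1+\phi')/n}\Big).$$

**Summation.** The first batches of the epochs and all the terms $B$ in (4) contribute $O(K_0)$.

Each other batch follows a completed batch with half its parameter. So within an epoch their values $\chi n$ sum to at most twice its length. Every round $t$ of the epoch has $\tau\ge t/2$. Over the whole run, $\sum\phi'\le N\log(1+T)$ by telescoping. By Cauchy–Schwarz, the remaining total is at most a constant times
$$\Lambda\sqrt{MdT}+\Lambda\sqrt{\chi dT\,(I+N\log T)}=\widetilde O\big(\Lambda\sqrt{\chi dNT}\big).$$
The two values of $\chi$ give parts (a) and (b). ∎

## Appendix D: Lower Bounds for Contextual Deployment

**Step 1: Hiding an Improvement.** Let $G=\lceil e^{d/2}\rceil$. Attach to every query an independent uniform vector $z\in\{\pm1\}^G$, which the learner sees. A *cell* $\omega$ is a set of query–model pairs, and a round *visits* it if $(x_t,m_t)\in\omega$.

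Under the null law $\mathbb P_0$, a visit to a cell has a Bernoulli$(1/2)$ reward. Fix $0<\eta\le1/2$. Under the alternative $\mathbb P_{\omega,g}$, where $g\in[G]$, visits to $\omega$ have Bernoulli$(1/2+\eta z_g)$ rewards and nothing else changes.

The class $\mathcal F$ consists of the null and all alternatives. We will use at most $4T^2$ cells, so $|\mathcal F|\le1+4T^2G\le e^d$. Put $n_0=d/(16\eta^2)$.

**Lemma 5.** *Let $\mathcal B$ be an event on which $\omega$ is visited at most $n_0$ times. If $\mathbb P_0(\mathcal B)\ge3/4$, then $\mathbb P_{\omega,g}(\mathcal B)\ge1/2$ for some $g$.*

*Proof.* Let $\mathcal L_{g,t}$ be the product of $1+2\eta(2r_i-1)z_{i,g}$ over those of the first $\lfloor n_0\rfloor$ visits to $\omega$ that occur by round $t$. On $\mathcal B$, the variable $\mathcal L_{g,T}$ is the likelihood ratio of $\mathbb P_{\omega,g}$ to $\mathbb P_0$.

Under $\mathbb P_0$ each factor has conditional mean 1 and second moment $1+4\eta^2$. Hence $\mathbb E_0\mathcal L_{g,t}^2\le(1+4\eta^2)^{n_0}\le e^{d/4}$.

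The average $\bar{\mathcal L}_t=G^{-1}\sum_g\mathcal L_{g,t}$ is a martingale starting at 1. Whichever model the learner selects after seeing $z_t$,
$$|\bar{\mathcal L}_t-\bar{\mathcal L}_{t-1}|\le\Big|G^{-1}\sum_g\mathcal L_{g,t-1}z_{t,g}\Big|.$$
The signs $z_{t,g}$ are independent of each other and of the past, so the right side has second moment at most $e^{d/4}/G$. It follows that $\mathbb E_0(\bar{\mathcal L}_T-1)^2\le Te^{-d/4}\le1/16$. Thus
$$G^{-1}\sum_g\mathbb P_{\omega,g}(\mathcal B)=\mathbb E_0[\bar{\mathcal L}_T\mathbf 1_{\mathcal B}]\ge\tfrac34-\tfrac14.\qquad∎$$

**Step 2: The Two Elementary Terms.** For the term $\sqrt{dNT}$, let each model, paired with all queries, be a cell. Take $\eta=\frac18\sqrt{dN/T}$, so that $n_0=4T/N\le T/8$. By Markov's inequality, some model is used at most $n_0$ times with $\mathbb P_0$-probability at least $3/4$. By Lemma 5, the same event has probability at least $1/2$ under one of that model's alternatives.

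Under this alternative $V_t=1/2+\eta/2$. The regret is at least $\eta$ times the expected number of rounds in which $z_g=1$ and the model is not used. By Chebyshev's inequality, at least $T/4$ rounds have $z_g=1$ with probability at least $3/4$. So the regret is at least $\eta\cdot\frac T8\cdot\frac14\gtrsim\sqrt{dNT}$, for all $K$ and $s$.

For equal windows with $s=0$, give one uniformly random model reward 1 and all others reward 0. This uses a class of size $N$. Until that model is deployed, the run is the same as if all rewards were zero. At most $N/2$ models are deployed in the first $\min\{K,\lfloor N/(2M)\rfloor\}$ windows. The good model is missed throughout those windows with probability at least $1/2$, which gives regret $\gtrsim\min\{T,NT/(MK)\}$.

**Step 3: Construction of the Main Instance.** Choose integers $k,\ell\ge1$ with $k\ell\le M-1$, and alphabet sizes $q_1,\dots,q_\ell$. A *word* is an element of $[q_1]\times\dots\times[q_\ell]$. Let $J=\prod_iq_i$ be the number of words, and put $p=1/(2J)$.

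Divide the models into $M$ groups.

- For each *copy* $u\in[k]$ and position $i\in[\ell]$, a code group contains the models $(u,i,a)$ with $a\in[q_i]$.
- There are $M-1-k\ell$ singleton groups.
- The last group contains all remaining models, called *probes*.

Under the null there are three types of query.

- *Anchor* (probability $1/4$): a uniformly random group. Its members have reward 1 and all other models have reward 0.
- *Consistency* (probability $1/4$): a uniform $(u,u',i)\in[k]^2\times[\ell]$. The model $(u,i,1)$ and the models $(u',i,a)$ with $a\ne1$ have reward 1. All others have reward 0.
- *Test* (probability $1/2$): a uniform copy $u$ and an independent uniform word $v$. The models $(u,i,a)$ with $a\ne v_i$ have reward 1. All others have Bernoulli$(1/2)$ reward.

For each word $v$ and probe $m$, the cell $(v,m)$ consists of the test queries with word $v$, paired with $m$. Let $\Omega$ be the set of cells, and take
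$$\eta=\min\{1/2,\ (dNJ^2/T)^{1/3}\}.$$
Step 6 chooses the parameters so that:

1. there are at least $N/2$ probes;
2. $\max\{2M,\,16(s+1)K/N\}\le J\le4T$;
3. either $s=0$ and $k=1$, or $s\ge1$, all $q_i=2$ and $\eta\ge256s/k$.

Consider the $M$-element set containing $(u,i,v_i)$ for all $u,i$, the singletons and the probe $m$. It earns 1 on every query except the test queries with word $v$, which have probability $p$. Under an alternative for the cell $(v,m)$, it can send those queries to $m$ exactly when $z_g=1$. Hence
$$V_t\ge1-\frac p2\ \text{ under the null},\qquad V_t\ge1-\frac p2+\frac{p\eta}2\ \text{ under every alternative}.\tag{5}$$

**Step 4: Each Deployment Opens Few Cells.** Suppose a live set meets every group. Then at most $s$ groups contain more than one live model. So at least $k-s$ copies have exactly one live model in each of their groups. Call these copies *plain*. The live models of a plain copy spell a word.

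A live set is *coherent* if it meets every group and all its plain copies spell the same word $v$. It then *opens* the cells $(v,m)$ for its live probes $m$, of which there are at most $s+1$. An incoherent set opens no cell.

**Lemma 6.** *Let $\pi$ be a router on a live set, and let $\beta(\pi)$ be its probability of visiting a cell that the set does not open. With $\sigma=sp/(2k)$, its reward under the null satisfies*
$$R_0(\pi)\le1-\frac p2+\sigma-\frac{\beta(\pi)}2.$$

*Proof.* Measure losses relative to reward 1. Every visit to a cell loses $1/2$ in expectation. It suffices to find a further loss of $p/2-\sigma$ in rounds that do not visit an unopened cell.

Suppose the set is coherent with word $v$. On a test query $(u,v)$ with $u$ plain, every live model loses $1/2$. These queries have probability at least $p(1-s/k)$, and any cell visited on them is open. This gives the required loss.

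Suppose the set misses a group. Then anchor queries lose at least $1/(4M)\ge p/2$.

Otherwise two plain copies disagree at some position $i$. This is possible only in the second case of condition 3, where alphabets are binary and $k\ge512s$. At least $k-s-1\ge k/2$ ordered pairs $(u,u')$ of plain copies have letters $2$ and $1$, respectively, at position $i$. Every live model earns 0 on the corresponding consistency queries. The loss is at least
$$\frac14\cdot\frac{k/2}{k^2\ell}\ge\frac1{8M}\ge\frac p2.\qquad∎$$

**Step 5: Regret Along the Horizon.** Let $\Gamma=Tp\eta$. Conditions 1–3 and the choice of $\eta$ give
$$T\sigma\le\frac\Gamma{512},\qquad|\Omega|\ge8(s+1)K,\qquad|\Omega|\,n_0\ge\frac{dNJ}{32\eta^2}\ge\frac\Gamma{16}.$$
We claim that some member of $\mathcal F$ has regret at least $\Gamma/512$. Suppose the null does not.

Call a visit *paid* if its cell is not open in that round. By (5) and Lemma 6, the expected number of paid visits under the null is at most
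$$2(\Gamma/512+T\sigma)\le\Gamma/128\le|\Omega|\,n_0/8.$$
A uniformly random cell therefore receives more than $n_0$ paid visits with probability at most $1/8$. At most $(s+1)K$ cells are ever opened, so it is opened with probability at most $1/8$.

Hence for some cell $\omega$, the event that $\omega$ is never opened and is visited at most $n_0$ times has $\mathbb P_0$-probability at least $3/4$. By Lemma 5, it has probability at least $1/2$ under some $\mathbb P_{\omega,g}$.

Passing to this alternative raises the reward of any router by at most $p\eta/2$. In a round where $\omega$ is not open, the increase is also at most $\eta\beta(\pi_t)\le\beta(\pi_t)/2$. By (5) and Lemma 6,
$$V_t-R(\pi_t)\ge\frac{p\eta}2\,\mathbf 1\{\omega\text{ is not open in round }t\}-\sigma.$$
The regret under this alternative is thus at least $\Gamma/4-\Gamma/512$, which proves the claim.

Now $\Gamma\gtrsim\min\{T/J,\,(dNT^2/J)^{1/3}\}$. Also,
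$$(dNT^2/J)^{1/3}=(T/J)^{1/3}\big(\sqrt{dNT}\big)^{2/3}\le\max\{T/J,\sqrt{dNT}\}.$$
Taking the better of this construction and that of Step 2 yields
$$\mathrm{Regret}\gtrsim\sqrt{dNT}+(dNT^2/J)^{1/3}.\tag{6}$$

**Step 6: Parameter Choice.**

*Part (a).* Take $k=1$ and $\ell=M-1$. Let $q=\lfloor N/(2M)\rfloor\ge8$ and $J_0=\max\{2M,16K/N\}$. Since $K\le K^*$, we have $J_0\le q^{M-1}$.

Start with all $q_i=1$ and increase them one unit at a time, never beyond $q$. Each step at most doubles $J$, so we reach some $J\in[J_0,2J_0]$. The code groups use at most $N/2$ models, and conditions 1–3 hold. Since $J\lesssim(K+NM)/N$, inequality (6) and Step 2 prove part (a).

*Part (b).* Take $k=\lfloor(M-1)/\log_2(4T)\rfloor$. If $k<512s$, then $M/(s\log T)=O(1)$ and Step 2 suffices. Otherwise put $\eta_0=256s/k\le1/2$ and
$$J_0=\max\Big\{2M,\ \frac{16(s+1)K}N,\ \sqrt{\frac{T\eta_0^3}{dN}}\Big\}\le2T.$$
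Let $J=2^\ell\in[J_0,2J_0)$, with all $q_i=2$. Then $k\ell\le M-1$, fewer than $2M$ models are not probes, and $\eta\ge\eta_0$. So conditions 1–3 hold. Finally,
$$\Big(\frac{dNT^2}J\Big)^{1/3}\gtrsim\min\bigg\{\Big(\frac{dN^2T^2}{sK+NM}\Big)^{1/3},\ \sqrt{\frac{dNT}{\eta_0}}\bigg\},\qquad\frac1{\eta_0}\gtrsim\frac M{s\log T}.$$
Together with (6), this proves part (b) and completes the proof of Theorem 3. ∎
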